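# A Short Proof That the Optimal Dynamic Treatment Value Is Pathwise Differentiable

Claude

*Autonomous unpublished manuscript*

Consider a study in which each subject is treated at two time points, has covariates recorded before each treatment, and may be censored before the outcome is seen. Among the rules that choose treatment from a prescribed summary $V$ of the subject's history, a $V$-optimal rule is one with the largest mean outcome. The main theorem of Luedtke and van der Laan (2018), their Theorem 22.2, says that this largest mean is pathwise differentiable at nonexceptional laws, with the canonical gradient it would have if the optimal rule were known.

The difficulty is that the optimal rule moves when the data distribution moves. Earlier arguments, reviewed in the last section, follow this movement, either through the perturbed blip functions or through the convergence of perturbed maximizers.

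In this paper we give a proof in which neither object appears. We place all rules on one probability space, and we treat a perturbation of size $\epsilon$ of the distribution as a perturbation of size $O(\epsilon)$ of the outcome. On a subject whom it treats differently from the optimal rule, a competing rule then gains at most $O(\epsilon)$ and pays, on average, at least a positive gap $\Delta$. On all other subjects it neither gains nor pays. Its net gain is therefore $o(\epsilon)$.

The complete proof is in Sect. 4. It uses only elementary properties of conditional expectation. Both the form of the optimal rule and the influence curve for a known rule are derived along the way.

## 1 The Optimal Value as a Statistical Parameter

An observation is
$$O=(L(0),A(0),L(1),A(1),Y)\sim P,$$
where $A(j)$ consists of a binary treatment and an indicator of remaining uncensored. We abbreviate its two uncensored values, $(0,1)$ and $(1,1)$, to $0$ and $1$. Variables lost to censoring take a fixed default value.

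Put $L(2)=Y$, and let $H(k)$ collect the variables that precede $L(k)$, with $H(0)$ empty. Write $Q_k$ for the conditional distribution of $L(k)$ given $H(k)$, and $g_j$ for the conditional probability mass function of $A(j)$ given $(H(j),L(j))$. The model $\mathcal M$ leaves $Q_0,Q_1,Q_2$ unrestricted and may restrict $(g_0,g_1)$ in any way. The *positivity assumption* is that, almost surely among subjects not censored before time $j$,
$$g_j(a\mid H(j),L(j))>0,\qquad a,j\in\{0,1\}. \tag{1}$$
*Strong positivity* means that these probabilities exceed some $\delta>0$.

Let $V(0)$ be a function of $L(0)$, and $V(1)$ a function of $(L(0),A(0),L(1))$. A rule $d\in\mathcal D$ is a pair of measurable $\{0,1\}$-valued functions $d_{A(0)}(V(0))$ and $d_{A(1)}(A(0),V(1))$. Its $g$-computation distribution $P_d$ keeps the factors $Q_k$ of $P$ and replaces each $g_j$ by the indicator that $A(j)$ follows $d$. The parameters of interest are
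$$\Psi_d(P)=E_{P_d}Y,\qquad \Psi(P)=\sup_{d\in\mathcal D}\Psi_d(P).$$

We realize all the $P_d$ on one probability space, with expectation $E$ and probability $\Pr$. Draw $L(0)$ from $Q_0$. For each $a\in\{0,1\}$, draw $L_a(1)$ from $Q_1(\cdot\mid L(0),a)$, and let $V_a(1)$ be the resulting value of $V(1)$. For each $a,b\in\{0,1\}$, draw $Y_{a,b}$ from $Q_2(\cdot\mid L(0),a,L_a(1),b)$. A rule $d$ makes the choices
$$\alpha=d_{A(0)}(V(0)),\qquad \beta_a=d_{A(1)}(a,V_a(1)),$$
and so selects one of four trajectories:
$$O_d=(L(0),\alpha,L_\alpha(1),\beta_\alpha,Y_d)\sim P_d,\qquad Y_d=Y_{\alpha,\beta_\alpha}.$$
This construction involves no causal assumption.

The blip functions, evaluated at the covariates, and the choices they recommend are
$$
\begin{aligned}
B_{2,a}&=E[Y_{a,1}-Y_{a,0}\mid V_a(1)], & \beta_a^*&=I(B_{2,a}>0),\\
B_1&=E[Y_{1,\beta_1^*}-Y_{0,\beta_0^*}\mid V(0)], & \alpha^*&=I(B_1>0).
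\end{aligned}
$$
Let $d_P$ be the rule that makes these choices. Lemma 1 below shows that it is $V$-optimal.

Luedtke and van der Laan assume that $V(0)$ is a function of $V(1)$, or alternatively that their condition (22.3) holds. Either assumption gives
$$E[Y_{a,1}-Y_{a,0}\mid V(0),V_a(1)]=B_{2,a},\qquad a\in\{0,1\}, \tag{2}$$
and we assume only (2) throughout. Their *nonexceptional law condition* (22.5) says exactly that
$$\Delta\equiv\min\{|B_1|,|B_{2,0}|,|B_{2,1}|\}>0\quad\text{almost surely}. \tag{3}$$

## 2 Canonical Gradient of the Optimal Value

A *path* through $P$ is a family $\{P_\epsilon\}$, for $\epsilon$ near zero, with factors
$$dQ_{k,\epsilon}=\{1+\epsilon S_k+o(\epsilon)\}\,dQ_k,\qquad g_{j,\epsilon}=\{1+\epsilon T_j+o(\epsilon)\}\,g_j. \tag{4}$$
Here $S_k(H(k),L(k))$ and $T_j(H(j),L(j),A(j))$ are bounded functions with mean zero under $Q_k$ and $g_j$ respectively, and the remainders are uniform in $O$. The score of the path is $S=\sum_kS_k+\sum_jT_j$.

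Dropping the remainders gives the paths with which Luedtke and van der Laan define pathwise differentiability (see their 2016 paper, Sect. 3). The paths $dP_\epsilon=(1+\epsilon S)\,dP$, with $S$ bounded and of mean zero, also satisfy (4). Section 5 treats arbitrary paths that are differentiable in quadratic mean.

A mean zero function $G$ is a *gradient* of $\Psi$ at $P$ if $\frac{d}{d\epsilon}\Psi(P_\epsilon)|_{\epsilon=0}=E_P[GS]$ along every path in $\mathcal M$. It is the *canonical gradient* if it also lies in the tangent space, the closed linear span in $L^2(P)$ of the scores of these paths.

For a rule $d$ and $k=0,1,2$, define
$$w_k=\prod_{j<k}\frac{I(A(j)\text{ follows }d)}{g_j(A(j)\mid H(j),L(j))},\qquad m_k=E_{P_d}[Y\mid H(k),L(k)],$$
with $w_0=1$, $m_2=Y$ and $m_{-1}=\Psi_d(P)$. Note that $w_k$ is a function of $H(k)$. In this notation, the influence curve (22.4) of Luedtke and van der Laan (2018) is
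$$D^*(d,P)=\sum_{k=0}^2D_k^*,\qquad D_k^*=w_k(m_k-m_{k-1}).$$

**Theorem 1.** *Let $P\in\mathcal M$ satisfy (1) and (3), and let $|Y|<M<\infty$ almost surely. Then $D^*(d_P,P)$ is integrable with mean zero, and along every path*
$$\frac{d}{d\epsilon}\Psi(P_\epsilon)\Big|_{\epsilon=0}=E_P[D^*(d_P,P)\,S]. \tag{5}$$
*Thus $\Psi$ is pathwise differentiable at $P$ with gradient $D^*(d_P,P)$. This gradient is canonical whenever its variance is finite.*

This is their Theorem 22.2. Finite variance is implicit there in the term "canonical gradient", and it is automatic under strong positivity. When it fails, (5) still holds, but no square integrable gradient exists (Sect. 5).

The whole effect of optimizing over rules is contained in the following inequality.

**Lemma 1.** *Let $Y$ be bounded, and let $R$ be a measurable function with $|R|\le\eta$. For every $d\in\mathcal D$,*
$$E[Y_d+R(O_d)]-E[Y_{d_P}+R(O_{d_P})]\le2\eta\Pr(\Delta<2\eta).$$
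*In particular, taking $R=0$ and $\eta=0$ shows that $d_P$ is $V$-optimal.*

The other ingredient is the classical calculation for a known rule, which we also prove.

**Lemma 2.** *Let $Y$ be bounded and let (1) hold. For every $d\in\mathcal D$, each $D_k^*$ is integrable with $E_P[D_k^*\mid H(k)]=0$, and for every path*
$$E_{P_d}[Y(S_0+S_1+S_2)]=E_P[D^*(d,P)\,S].$$

## 3 Discussion

A proof that follows the optimal rule has to solve the optimization problem at $P_\epsilon$ and compare the solution with the one at $P$. With two time points this comparison is nested, because the first blip function depends on the second-stage rule, which is itself moving. A proof through an envelope theorem has to show that near-maximizers at $P_\epsilon$ converge to $d_P$, and that the derivative of $\Psi_d$ is continuous in $d$ for that mode of convergence.

Lemma 1 replaces these steps by one inequality at the fixed distribution $P$. It handles both time points and all competing rules at once. No conditional expectation is computed under $P_\epsilon$, and no topology on $\mathcal D$ is needed. Inverse probability weights enter only for the single rule $d_P$, which is why the weak assumption (1) suffices.

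The argument also gives a little more than the theorem. Condition (2) is used only at $P$. It may fail along the path, in which case the blip functions need not describe the optimal rule at $P_\epsilon$ at all. The bound is quantitative as well: if $\Pr(\Delta<t)=O(t^\gamma)$, then (8) below shows that reoptimizing the rule at $P_\epsilon$ gains only $O(|\epsilon|^{1+\gamma})$.

## 4 Proofs

*Proof (Lemma 1).* Changing one decision at a time gives
$$Y_{d_P}-Y_d=(\alpha^*-\alpha)(Y_{1,\beta_1^*}-Y_{0,\beta_0^*})+\sum_{a=0}^1I(\alpha=a)(\beta_a^*-\beta_a)(Y_{a,1}-Y_{a,0}).$$
Condition the first term on $V(0)$, and the $a$th summand on $(V(0),V_a(1))$. By (2), the outcome differences become $B_1$ and $B_{2,a}$. Since the starred choices follow the signs of these blips,
$$E[Y_{d_P}-Y_d]=E\big[|B_1|\,I(\alpha\ne\alpha^*)+|B_{2,\alpha}|\,I(\beta_\alpha\ne\beta_\alpha^*)\big]\ge E[\Delta\,I(O_d\ne O_{d_P})]. \tag{6}$$
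On the other hand, $R(O_d)-R(O_{d_P})\le2\eta\,I(O_d\ne O_{d_P})$. The difference in the lemma is therefore at most
$$E[(2\eta-\Delta)\,I(O_d\ne O_{d_P})]\le2\eta\Pr(\Delta<2\eta).\qquad\square$$

Under (3), display (6) also shows that every $V$-optimal rule has $O_d=O_{d_P}$ almost surely. The choice of maximizer in Theorem 1 is thus immaterial.

*Proof (Lemma 2).* By (1), multiplying the likelihood by $w_k$ replaces each $g_j$ with $j<k$ by the indicator of following $d$. Hence
$$E_P[w_kf]=E_{P_d}f\quad\text{for every bounded }f(H(k),L(k)). \tag{7}$$
In particular $E_Pw_k=1$, so $D_k^*$ is integrable. Under $P_d$ each treatment is determined by its past, so $E_{P_d}[m_k\mid H(k)]=m_{k-1}$. Applying (7) to $m_k-m_{k-1}$ times an arbitrary bounded function of $H(k)$ gives $E_P[D_k^*\mid H(k)]=0$.

Each summand of $S$ that precedes $S_k$ in time is a function of $H(k)$. Each later summand has mean zero given a history that determines $D_k^*$. Both kinds are orthogonal to $D_k^*$, so
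$$E_P[D_k^*S]=E_P[D_k^*S_k]=E_{P_d}[(m_k-m_{k-1})S_k]=E_{P_d}[m_kS_k]=E_{P_d}[YS_k].$$
The second equality is (7), the third holds because $S_k$ has mean zero under $Q_k$, and the fourth is the definition of $m_k$. Sum over $k$. $\square$

*Proof (Theorem 1).* For every rule $d$, the density of $(P_\epsilon)_d$ with respect to $P_d$ is the same function, $W_\epsilon=\prod_k dQ_{k,\epsilon}/dQ_k$. By (4),
$$\Psi_d(P_\epsilon)=E[Y_d+R_\epsilon(O_d)],\qquad R_\epsilon\equiv(W_\epsilon-1)Y=\epsilon Y(S_0+S_1+S_2)+o(\epsilon),$$
with a uniform remainder. Thus $|R_\epsilon|\le C|\epsilon|$ for some constant $C$ and all small $\epsilon$. Apply Lemma 1, take the supremum over $d$, and use $\Delta>0$:
$$0\le\Psi(P_\epsilon)-\Psi_{d_P}(P_\epsilon)\le2C|\epsilon|\Pr(\Delta<2C|\epsilon|)=o(\epsilon). \tag{8}$$
Since $\Psi_{d_P}(P)=\Psi(P)$, Lemma 2 now gives
$$\Psi(P_\epsilon)=\Psi(P)+E[R_\epsilon(O_{d_P})]+o(\epsilon)=\Psi(P)+\epsilon E_P[D^*(d_P,P)S]+o(\epsilon),$$
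which is (5). Integrability and mean zero are also given by Lemma 2.

Finally, if $D^*=D^*(d_P,P)$ is in $L^2(P)$, then so is $D_k^*=E_P[D^*\mid H(k),L(k)]-E_P[D^*\mid H(k)]$. The function $D_k^*I(w_k\le n)$ is bounded and has mean zero given $H(k)$, so it is the score of a path in $\mathcal M$ that moves only $Q_k$. It converges to $D_k^*$ in $L^2(P)$ as $n\to\infty$. Hence $D^*$ lies in the tangent space. $\square$

## 5 Finite Variance and More General Paths

This section is not needed for Theorem 1. It shows that neither the finite variance clause nor the choice of paths weakens the result.

Consider an example without censoring. Let $V(0)=V(1)=L(0)$ be uniform on $(0,1)$, let $L(1)$ be constant, and let $A(1)$ be an independent fair coin. Let $Y=A(0)+A(1)+\xi$, with $\xi$ an independent fair sign, and write $\pi(l)=g_0(1\mid l)\in(0,1)$. The conditions of Theorem 1 hold with $\Delta=1$, and
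$$D^*(d_P,P)=2A(0)A(1)\,\xi/\pi(L(0)).$$
For $\pi(l)=l$ this has infinite variance. In such a case no other function can serve as a canonical gradient.

**Proposition 1.** *Under the conditions of Theorem 1, if $\Psi$ has a gradient $G\in L^2(P)$, then $D^*(d_P,P)\in L^2(P)$.*

*Proof.* Put $G_k=E_P[G\mid H(k),L(k)]-E_P[G\mid H(k)]$ and $s=\operatorname{sign}(G_k-D_k^*)$. Move only $Q_k$, with score $S_k=s-E_P[s\mid H(k)]$. By (5),
$$0=E_P[\{G-D^*(d_P,P)\}S_k]=E_P[(G_k-D_k^*)S_k]=E_P|G_k-D_k^*|.$$
Thus $D_k^*=G_k\in L^2(P)$ for each $k$. $\square$

Now take $\pi(l)=1-l^2/2$ in the example, so that $D^*(d_P,P)$ is bounded. Form $P_\epsilon$ by adding $2$ to $Y$ on the event $\{L(0)<|\epsilon|,\,A(0)=0\}$. This event has probability $|\epsilon|^3/6$, so the family is differentiable in quadratic mean with score zero. Yet $\Psi(P_\epsilon)=2+|\epsilon|$. Under (1) alone, therefore, the theorem cannot hold for all such families. Under strong positivity it does.

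**Proposition 2.** *Add strong positivity at $P$ to the conditions of Theorem 1. Then (5) holds along every family $\{P_\epsilon\}$ that is differentiable in quadratic mean at $P$ with score $S$, and whose members satisfy (1) and $|Y|\le M$.*

*Proof.* Let $P'$ and $P''$ satisfy (1) and $|Y|\le M$, and suppose that the weights $w_k'$ under $P'$ are at most $K$ for all rules. Fix $d$, choose versions of the regressions $m_k''$ under $P''$ that are bounded by $M$, and put
$$F=\sum_{k=0}^2w_k'(m_k''-m_{k-1}''),\qquad |F|\le6MK.$$
Since $w_k'$ equals $w_k''$ times a bounded function of $H(k)$, Lemma 2 gives $E_{P''}F=0$. By (7) and telescoping, $E_{P'}F=\Psi_d(P')-\Psi_d(P'')$. Subtracting, and taking suprema over $d$, gives
$$|\Psi(P')-\Psi(P'')|\le6MK\,\|P'-P''\|_1, \tag{9}$$
where $\|\cdot\|_1$ is the $L^1$ distance between densities.

Take $P''=P_\epsilon$ and $dP'=(1+\epsilon T)\,dP$, with $T$ bounded and of mean zero. For small $\epsilon$ we may use $K=4/\delta^2$. Squaring the quadratic mean expansion of the root density and applying the Cauchy–Schwarz inequality gives $\|P'-P''\|_1=|\epsilon|\,E_P|S-T|+o(\epsilon)$. Formula (5) applies to the path $P'$, since its proof did not require the path to lie in $\mathcal M$. Combining it with (9) and $|D^*(d_P,P)|\le6MK$ yields
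$$\limsup_{\epsilon\to0}\left|\frac{\Psi(P_\epsilon)-\Psi(P)}{\epsilon}-E_P[D^*(d_P,P)S]\right|\le12MK\,E_P|S-T|.$$
The right side can be made arbitrarily small by the choice of $T$. $\square$

## 6 Notes and Further Reading

Theorem 1 is due to van der Laan and Luedtke (2014, Theorem 8); see also their 2015 article. Luedtke and van der Laan (2018) state it and refer to the 2014 report for the proof. For one time point, Luedtke and van der Laan (2016) give a necessary and sufficient condition for differentiability, with finite variance as an explicit hypothesis. Separating the gain from reoptimization, which we bound in (8), from the change in value of the fixed optimal rule comes from this line of work. There the gain is controlled through the perturbed blip functions. Exceptional laws were identified by Robins (2004).

That a maximum has the derivative of its maximizing member is the envelope principle (Danskin 1967; Milgrom and Segal 2002). Wei (2025, Sect. 4) applies it to finite Markov decision processes, using an expansion uniform over policies, continuity of the gradient in the policy, and limits of maximizers. Park, Lu and Yang (2026, Proposition 2) use a uniform expansion and near-maximizers for a maximin policy value. Feng, Hong and Nekipelov (2024) study functional derivatives of optimal welfare for a single decision. With finitely many states and unique optimal actions, the gap is bounded away from zero and the optimal policy is locally constant, as used by Lu et al. (2026, Corollary D.18). In our setting this corresponds to the bound in (8) being zero for small $\epsilon$.

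The ingredients of our proof are not new. The equality in (6) is the regret decomposition of Murphy (2003), known in reinforcement learning as the performance difference lemma (Kakade and Langford 2002). Weighing regret against the probability of disagreement is familiar from margin arguments in classification (Tsybakov 2004; Audibert and Tsybakov 2007). Lemma 2, and the double robustness behind (9), are standard (van der Laan and Robins 2003; Bang and Robins 2005). So is the passage from a dense set of scores to all scores by a Lipschitz bound (see Luedtke and Chung 2024). Our contribution is the arrangement: once the likelihood ratio is moved into the outcome and all rules are compared on the same trajectories, Lemma 1 makes any analysis of the perturbed optimal rule unnecessary.
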